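# Sublinear Nearest Neighbour Score Estimators with an Optimal Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a noised training set is determined by a posterior mean over its $N$ points. Niedoba et al. (2024) estimate this mean using $k$ nearest neighbours, and bound the variance by a multiple of the posterior Monte Carlo variance. The multiple can approach $N/k$, the bound is asymptotic in the sample size $n$, and an exact neighbour search is assumed. We remove all three restrictions. In dimension $d=O(\log N)$, we obtain an unbiased estimator with multiple exactly one, for every query and every $n$, whose total expected time on noised queries is polynomially sublinear. Our main result then finds the best exponent. For every dataset, an index built in near-linear time matches the mean squared error of $n$-sample posterior Monte Carlo, up to a vanishing additive term, in time $dn\,(2-N^{-2/d})^{d/2}N^{o(1)}$. We prove a matching lower bound for data-dependent search trees of near-linear size.

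## 1 Introduction

Diffusion models (Song et al., 2021) and consistency models (Song et al., 2023) are trained on estimates of the score of a noised dataset. The usual estimate uses one training point and has high variance (Xu et al., 2023). Averaging $n$ posterior samples would divide the variance by $n$, but the obvious way to draw them scans the whole dataset.

Niedoba et al. (2024) replace the scan by importance sampling from a nearest neighbour proposal. Their main theorem compares its variance with that of posterior Monte Carlo, losing a factor of up to $N/k$. Recent work on softmax averages achieves the Monte Carlo rate with a number of retrieved points independent of $N$ (Zharkov et al., 2026; Li, 2026). These results either assume an exact search oracle or scan every point. None of them bounds the total running time below $N$.

We give such bounds by using a property that an oracle ignores: a diffusion query is a data point plus Gaussian noise. We first modify the nearest neighbour proposal so that it yields exact posterior samples in sublinear time (Theorem 4.1). We then construct a tree index whose cost per sample is governed by

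$$Q=\left(2-N^{-2/d}\right)^{d/2}\tag{1}$$

on every dataset and at every noise level (Theorem 4.2). The key step uses the entropy power inequality to show that no dataset is harder for this index than a Gaussian one. Finally, we show that no search tree of near-linear size improves on $Q$ by a power of $N$ (Theorem 4.3).

## 2 Background

### 2.1 Posterior Monte Carlo

Let $x_1,\dots,x_N\in\mathbb R^d$ be the dataset. A query $z\sim p_t$ has the form $z=x_I+tG$, where the source $I$ is uniform and $G$ is an independent standard Gaussian. Define

$$\phi_i(z)=e^{-\|z-x_i\|^2/2t^2},\qquad p(i|z)=\frac{\phi_i(z)}{\sum_j\phi_j(z)},\qquad \mu=\sum_ip(i|z)\,x_i .$$

The score is $(\mu-z)/t^2$, so it suffices to estimate $\mu$. Our benchmark $\hat\mu_{\rm MC}$ is the average of $n$ independent posterior samples.

### 2.2 The Nearest Neighbour Bound

Order the likelihoods as $\phi_{(1)}\ge\dots\ge\phi_{(N)}$. Niedoba et al. apply self-normalized importance sampling with a proposal proportional to $\max(\phi_i,\phi_{(k)})$. Their Theorem 4.1 reads

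$$\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm KNN}\mid z)\le\rho_k\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm MC}\mid z),\qquad \rho_k=\frac{\sum_i\max(\phi_i,\phi_{(k)})}{\sum_i\phi_i}.\tag{2}$$

Here $1\le\rho_k\le N/k$. The upper value is approached when $k$ points coincide and the rest are far from $z$.

Their proof starts from the large-$n$ variance formula, and (2) has to be read in that limit. For example, take the dataset $\{0,u\}\subset\mathbb R$ with $z=0$ and $t=k=1$. The estimator equals each of $0$ and $u$ with probability at least $2^{-n}$, so its variance is at least $2^{-n-1}u^2$. The right side of (2) tends to zero as $u\to\infty$.

## 3 Sublinear Score Estimators

Write $L=\log N$, with natural logarithms and $N\ge16$. Real arithmetic, elementary functions, rounding and scalar random draws have unit cost. An index serves a *band* of noise levels $t_0\le t\le\sqrt2\,t_0$, and we rescale so that $t_0=1$. A full schedule needs $O(1+\log(t_{\max}/t_{\min}))$ bands. Queries are independent of the randomness in the index.

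### 3.1 Projected Neighbour Proposals

Suppose $d\le CL$ for a constant $C\ge1$. We replace distances by lower bounds that are easy to search. Set

$$w=\frac1{100C},\qquad m=\left\lceil\frac{L}{2\log(21/w)}\right\rceil,\qquad g=\lceil2C\log(21/w)\rceil .$$

Pad all vectors with zeros to dimension $gm$ and apply a uniformly random rotation. Let $P_1,\dots,P_g$ be the projections onto consecutive blocks of $m$ coordinates. In each block $b$, file point $i$ under the grid cell $C_b(i)$ of side $w$ that contains $P_bx_i$. Define

$$\psi_i=\min\Big\{16CL,\ g\min_b\operatorname{dist}(P_bz,C_b(i))^2\Big\}.$$

Some block carries at most a $1/g$ share of the squared distance, so $\psi_i\le\|z-x_i\|^2$.

Let $\mathcal K$ hold the $k$ points with the smallest $\psi_i$, and let $\psi_*$ be the largest of their values. Put

$$q_i=\begin{cases}\phi_i,&i\in\mathcal K,\\ e^{-\psi_*/2t^2},&i\notin\mathcal K.\end{cases}\tag{3}$$

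Then $q_i\ge\phi_i$ for all $i$. We propose $i$ with probability proportional to $q_i$ and accept with probability $\phi_i/q_i$. If $N$ trials produce fewer than $n$ samples, we draw the rest after a full scan. The average of the $n$ samples is $\hat\mu_{\rm proj}$.

### 3.2 Noisy Centroid Trees

Our main index groups together points that share a sequence of noisy observations. Fix $\delta\in[1/N,1/2]$ and a large absolute constant $C_0$, and set

$$\varepsilon=\frac{\log L}{\sqrt L}<1,\qquad\lambda=C_0\log\frac L\delta,\qquad r=\sqrt d+\sqrt{2\lambda},\qquad A=N^{2/d}.$$

We describe the index for $1\le t^2\le1+\varepsilon$; $O(1/\varepsilon)$ rescaled copies cover the band. We assume $d\le L^2$, and use a full scan otherwise. Three further parameters $J$, $B$ and $\tau$ are fixed in Appendix A.2.

Let $s_0=0$ and $s_\ell=(1+\varepsilon)^{\ell-K}$ for $1\le\ell\le K$, where $K$ is the least integer for which $s_1\le(8d^{3/2}r)^{-2}$. Put $h_\ell=s_\ell-s_{\ell-1}$, and write $\mathcal N_\ell(\cdot\,;x)$ for the density of $\mathcal N(x,\mathbf I/h_\ell)$. Let $\kappa_1=0$. For $\ell\ge2$, let $\kappa_\ell$ be the average over $[s_{\ell-2},s_{\ell-1}]$ of

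$$\kappa(s)=\frac{A-1}{A+(A-1)s}.$$

**Splitting a node.** Consider a node $v$ of depth $\ell-1$ whose points have centroid $\bar x_v$. Draw independent *anchors* $y_1,y_2,\ldots\sim\mathcal N_\ell(\cdot\,;\bar x_v)$. Each point $x_i$ of the node forms the ratio $f(y)=\mathcal N_\ell(y;x_i)/\mathcal N_\ell(y;\bar x_v)$ and proceeds as follows.

1. It privately draws $Y'\sim\mathcal N_\ell(\cdot\,;x_i)$ and sets $\gamma=\lceil\log f(Y')\rceil$.
2. It scans the anchors, accepting $y_j$ with probability $e^{-\gamma}f(y_j)\mathbf 1\{\lceil\log f(y_j)\rceil=\gamma\}$.
3. It joins child $j$, where $y_j$ is the first anchor it accepts.

We build only the nonempty children with $j\le J$. A point that accepts none of the first $J$ anchors is *lost*. Nodes of depth $K$ are *buckets*. If $\bar x_0,\dots,\bar x_{K-1}$ are the centroids on the path of $x_i$, define

$$\bar V_i=\sum_{\ell=1}^Kh_\ell\left[(1-\kappa_\ell)^2\|x_i-\bar x_{\ell-1}\|^2+\kappa_\ell^2d\right],\qquad V_0=2+2(1+\varepsilon)\log Q.\tag{4}$$

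**Building the index.** All points start active, and we run $R=\lceil2V_0\lambda\rceil$ rounds. Each round draws a uniformly shifted grid of cubes of side $8dr$. In each cube, we grow a tree on the active points lying more than $2r$ from the cube's boundary. Lost points are discarded. Of the others, those with $\bar V_i\le V_0$ are *stored* in their buckets. Discarded and stored points become inactive, so each point is stored at most once.

**Answering a query.** Roots have weight one. If $v$ has depth $\ell-1$, its child $v'$ with anchor $y_j$ has weight

$$W_{v'}(z)=W_v(z)\cdot\frac1j\cdot\frac{\mathcal N_\ell\big(y_j;\ \bar x_v+\kappa_\ell(z-\bar x_v)\big)}{\mathcal N_\ell(y_j;\bar x_v)}.\tag{5}$$

The numerator predicts the source by shrinking $z$ towards the centroid.

> **Algorithm 1: Tree Score Estimator.** Input: $z,t,n$.
>
> 1. For each round, open the root of the tree in the cube containing $z$, if there is one.
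> 2. Recursively open each child $v$ of an open node with $W_v(z)\ge e^{-\tau}$.
> 3. Repeat $n$ times:
>    - Assign every point a fresh variable $E_i\sim\operatorname{Exp}(1)$. Generate only the $B$ smallest among the points stored in each open bucket.
>    - Among the generated points, let $\hat X$ minimize $E_i/\phi_i(z)$. If there is none, or if $\|\hat X-z\|>tr$, set $\hat X=z$.
> 4. Average the $n$ values of $\hat X$ to get $\hat\mu_{\rm tree}$. Return $(\hat\mu_{\rm tree}-z)/t^2$.

Generating the $B$ smallest variables of a bucket takes $O(B)$ operations. Their spacings are independent exponentials, and their owners are a uniform sample without replacement.

## 4 Estimator Performance

### 4.1 Analysis

**Theorem 4.1.** *For every $C\ge1$ there is $c>0$ such that the following holds for every dataset with $d\le C\log N$, with $k=\lceil N^{1-c}\rceil$. For every $z$, every $t$ in the band and every $n\ge1$,*

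$$\mathbb E[\hat\mu_{\rm proj}\mid z]=\mu,\qquad\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm proj}\mid z)=\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm MC}\mid z).$$

*The index takes $N\operatorname{polylog}N$ time and memory. For $z\sim p_t$, the expected query time is $(N^{1-c}+n\sqrt N)\operatorname{polylog}N$.*

*Proof.* See Appendix A.1. ∎

Thus $\rho_k$ in (2) becomes one at every sample size, with the search included in the cost. The constant $c$ is small, however. Our main theorem obtains the best exponent for the mean squared error over $z\sim p_t$, which is the measure used in the experiments of Niedoba et al.

**Theorem 4.2.** *There is an absolute constant $C_*$ such that the following holds for every dataset, every dimension and every $\delta\in[1/N,1/2]$. Let*

$$\Gamma=\exp\Big(C_*\sqrt{\log N}\,\big(\log\log N+\sqrt{\log(1/\delta)}\big)\Big).$$

*The index occupies $dN\operatorname{polylog}N$ words and is built in time $dN\Gamma$. For every $t$ in the band, every $n\ge1$ and every $z$, the expected query time is at most*

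$$dn\,\Gamma\left(2-N^{-2/d}\right)^{d/2}.$$

*With expectations over the index, the sampler and $z\sim p_t$,*

$$\mathbb E\|\hat\mu_{\rm tree}-\mu\|^2\le\mathbb E\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm MC}\mid z)+\delta t^2 .$$

*Proof.* See Appendices A.2 and A.3. ∎

Whenever $\delta=N^{-o(1)}$, we have $\Gamma=N^{o(1)}$. The cost per sample then depends on the dimension as follows.

| $d$ | $o(\log N)$ | $\log_2N$ | $2\log_2N$ | $10\log_2N$ | $\gg\log N$ |
|---|---|---|---|---|---|
| $Q$ | $N^{o(1)}$ | $\approx N^{0.404}$ | $\approx N^{0.585}$ | $\approx N^{0.878}$ | $N^{1-(2+o(1))(\log N)/d}$ |

### 4.2 Optimality

Let $\mathcal U$ be a family of Borel subsets of $\mathbb R^d$. A *search tree over $\mathcal U$* is a finite rooted tree whose leaves are labelled by data points. Each internal node $v$ carries a region $U_v\in\mathcal U$, contained in the region of its parent. A query $z$ opens the nodes with $z\in U_v$. It pays one unit for each child of an open node, and reads those children that are leaves.

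The estimate may be any point in the convex hull of $z$ and the points read. The tree may depend arbitrarily on the dataset and on randomness independent of the query.

**Theorem 4.3.** *Fix $A>1$ and $\eta>0$. There are $\zeta,c>0$ such that the following holds as $d\to\infty$, with $N=\lfloor A^{d/2}\rfloor$ and $t=1$. For every $\mathcal U$ of VC dimension at most $N^\zeta$, there is a dataset on which:*

1. *$\mathbb E\operatorname{Tr}\operatorname{Cov}(\hat\mu_{\rm MC}\mid z)=o(1)$, already for $n=1$;*
2. *every search tree over $\mathcal U$ with at most $N^{1+\zeta}$ leaves and expected cost at most $QN^{-\eta}$ has $\mathbb E\|\hat\mu-\mu\|^2\ge cd$.*

*Proof.* See Appendix A.4. ∎

Algorithm 1 belongs to this model. Fix its exponential variables in advance, take the generated points as leaves, and locate cubes by lexicographic binary search. Each set $\{z:W_v(z)\ge e^{-\tau}\}$ is a ball, possibly empty or the whole space. Every region is therefore a union of $O(d)$ boxes, or a box intersected with at most $K$ balls. This family has VC dimension polynomial in $d$. Hence Theorems 4.2 and 4.3 match up to a factor $N^{o(1)}$.

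## 5 Related Work

**Retrieval-Based Estimators.** Mussmann et al. (2017) combine top-$k$ search with lazily generated Gumbel variables, a device we use in Algorithm 1. Zharkov et al. (2026) estimate a softmax average to accuracy $\epsilon$, relative to the largest value norm, from $O(\epsilon^{-2})$ retrieved points. They assume an exact oracle. Li (2026) certifies such estimates using a scan of all keys. Those works treat arbitrary queries and values, whereas we use the Gaussian law of the query. Shang et al. (2026) and Yao and Paulin (2026) evaluate diffusion scores on retrieved subsets.

**Neighbour Search and Kernel Sums.** For random data on a sphere, the value $Q$ can be obtained from the analysis of spherical filters (Becker et al., 2016; Laarhoven, 2015). Our contribution is to attain it for posterior means on arbitrary data.

Andoni and Razenshteyn (2015) reduce worst-case approximate search to random instances by recentring clusters. With near-linear memory and approximation factor $c$, this approach gives the exponent $1-(1-c^{-2})^2$ (Andoni et al., 2017). When $d\gg L$, the instances in Theorem 4.3 have $c^2=1+O(L/d)$. The saving in that exponent is then $O((L/d)^2)$, while ours is of order $L/d$.

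Charikar et al. (2020) estimate a Gaussian kernel density of value $u$ in time about $u^{-0.173}$. For small $d$ this can beat $Q$, using polynomially more memory. Noised queries can have $u\approx e^{-d/2}/N$, so their bound exceeds $N$ once $d>10L$.

The block argument of Section 3.1 comes from search without false negatives (Sankowski and Wygocki, 2017; Wei, 2019). Limiting the complexity of regions in a data-dependent lower bound follows Andoni and Razenshteyn (2016).

**Information Theory.** Our splitting rule is a form of correlated sampling (Braverman and Rao, 2011; Li and El Gamal, 2018). The weight (5) adapts the sequential decoding metric of Fano (1963). Our use of the entropy power inequality parallels the broadcast converse of Bergmans (1974).

## 6 Conclusions

Posterior Monte Carlo accuracy can be reached without a scan or a search oracle. For search trees of near-linear size, the worst-case cost per sample is $(2-N^{-2/d})^{d/2}$ up to subpolynomial factors.

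The results are asymptotic, and we report no experiments. The saving is a power of $N$ only when $d=O(\log N)$, so it concerns low-dimensional representations rather than raw images. We do not know whether exact sampling can reach the optimal exponent, or whether the lower bound extends beyond trees.

## References

- Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
- Andoni, A., Razenshteyn, I. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.
- Andoni, A., Razenshteyn, I. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG, 2016.
- Becker, A., Ducas, L., Gama, N., Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.
- Bergmans, P. A simple converse for broadcast channels with additive white Gaussian noise. IEEE Trans. Inf. Theory, 1974.
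- Braverman, M., Rao, A. Information equals amortized communication. FOCS, 2011.
- Charikar, M., Kapralov, M., Nouri, N., Siminelakis, P. Kernel density estimation through density constrained near neighbor search. FOCS, 2020.
- Cover, T., Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Dasgupta, S., Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms, 2003.
- Fano, R. A heuristic discussion of probabilistic decoding. IEEE Trans. Inf. Theory, 1963.
- Guo, D., Shamai, S., Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
- Laarhoven, T. Tradeoffs for nearest neighbors on the sphere. arXiv:1511.07527, 2015.
- Li, C. T., El Gamal, A. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
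- Li, R. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.
- Lieb, E., Loss, M. *Analysis*, 2nd ed. AMS, 2001.
- Mussmann, S., Levy, D., Ermon, S. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. UAI, 2017.
- Niedoba, M., et al. Nearest neighbour score estimators for diffusion generative models. ICML, 2024. arXiv:2402.08018.
- Sankowski, P., Wygocki, P. Approximate nearest neighbors search without false negatives for $l_2$ for $c>\sqrt{\log\log n}$. ISAAC, 2017.
- Shang, X., Sun, P., Lin, J., Shen, Z. Fast and scalable analytical diffusion. arXiv:2602.16498, 2026.
- Song, Y., et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- Song, Y., Dhariwal, P., Chen, M., Sutskever, I. Consistency models. ICML, 2023.
- Wei, A. Optimal Las Vegas approximate near neighbors in $\ell_p$. SODA, 2019.
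- Xu, Y., Tong, S., Jaakkola, T. Stable target field for reduced variance score estimation in diffusion models. ICLR, 2023.
- Yao, Z., Paulin, D. Training-free generative sampling via moment-matched score smoothing. arXiv:2605.14276, 2026.
- Zharkov, S., Singal, K., Padaki, A., Andoni, A. Attention via black-box vector search. arXiv:2610.10135, 2026.

## Appendix A: Proofs

We use two standard inequalities repeatedly.

- **Gaussian concentration.** A $c$-Lipschitz function of a standard Gaussian exceeds its mean by $c\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$.
- **Ville's inequality.** A nonnegative supermartingale started at one ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

### A.1 Proof of Theorem 4.1

**Exactness.** Fix the index and $z$. Since $q_i\ge\phi_i$, the accepted values are independent posterior samples. They are also independent of which trials were accepted. Completing them after a scan preserves their law, so $\hat\mu_{\rm proj}$ is distributed as $\hat\mu_{\rm MC}$.

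**Finding $\mathcal K$.** Let $c=w^2/(16\log(21/w))<1/4$. Constants may depend on $C$, so we may take $N$ large enough that $CL\le gm\le2CL$. Building the index only requires rotating and sorting the points.

A cell can give $\psi_i<16CL$ only if it lies within $4\sqrt m$ of $P_bz$. Such cells are contained in a ball of radius $5\sqrt m$. By volume, each block has at most $(21/w)^m=O(\sqrt N)$ of them. We enumerate these cells, sort them by distance, and read their points until $k$ distinct ones appear. If the cells run out, every remaining point has $\psi_i=16CL$, and we complete $\mathcal K$ arbitrarily. Each point is met at most $g$ times, so this takes $k\operatorname{polylog}N$ time.

**Acceptance rate.** Call $i$ *distorted* if $\sqrt g\,\|P_b(z-x_i)\|<(1-w)\|z-x_i\|$ for some $b$. For $\beta<1$, a random rank-$m$ projection has squared norm below $\beta$ times its mean with probability at most $e^{-m(1-\beta)^2/4}$ (Dasgupta and Gupta, 2003). So $i$ is distorted with probability at most $ge^{-w^2m/4}\le gN^{-2c}$. By Markov's inequality, at most $k/2$ points are distorted, except with probability $2gN^{-c}$.

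Also, $\|G\|^2\le2d+4L$ except with probability $1/N$. In that case the source alone gives $\sum_i\phi_i\ge e^{-3CL}$. Assume both events.

If $\psi_*=16CL$, then $\sum_{i\notin\mathcal K}q_i\le Ne^{-4CL}\le\sum_i\phi_i$.

Otherwise, cells have diameter $w\sqrt m$, so each undistorted $i\in\mathcal K$ satisfies

$$(1-w)\|z-x_i\|\le\sqrt{\psi_*}+w\sqrt{2CL}.$$

As $\psi_*\le16CL$ and $w=1/(100C)$, this gives $\|z-x_i\|^2\le\psi_*+L/2$. At least $k/2$ points therefore have $\phi_i\ge N^{-1/4}e^{-\psi_*/2t^2}$, and $\sum_{i\notin\mathcal K}q_i\le2N^{c+1/4}\sum_i\phi_i$.

In both cases a sample needs at most $3\sqrt N$ trials in expectation, each of expected cost $\operatorname{polylog}N$. The exceptional events have probability $O(N^{-c})$ and cost $(N+n)\operatorname{polylog}N$. ∎

### A.2 Properties of Noisy Centroid Trees

Set

$$a=\sqrt{4L+2\lambda},\qquad H=1+4\varepsilon a^2,\qquad b=\lceil H+\lambda\rceil,\qquad\Delta=\sqrt L\log L+\sqrt{L\lambda},$$

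$$J=\lceil e^{b+\lambda}\rceil,\qquad B=\lceil2e^{2\lambda+6a\sqrt\lambda}\rceil,\qquad\tau=\log Q+C_1\Delta,$$

where $C_1$ is large in terms of $C_0$. Since $d\le L^2$ and $\lambda=O(L)$, we have $K=O(\sqrt L)$ and $b=O(L)$. Each of $\log J$, $\log B$ and $K\log(9b)$ is $O(\Delta)$. Also $Q\le N$, because $2-1/A\le A$.

In this subsection we fix the points of one tree. They have diameter at most $8d^{3/2}r$. We analyse the tree with all its children built, including those with $j>J$. The actual tree is its restriction to the paths with every $j\le J$.

For a point $x_i$, write $j_\ell$, $\gamma_\ell$ and $Y_\ell$ for its child number, its value of $\gamma$ and its accepted anchor at step $\ell$. Let $f_\ell=f(Y_\ell)$ and $\xi_\ell=\sqrt{h_\ell}\,(Y_\ell-x_i)$.

**Lemma A.1.** *Conditionally on the tree down to depth $\ell-1$, the vector $\xi_\ell$ is standard Gaussian, and*

$$\mathbb E\big[(j_\ell/f_\ell)\mathbf 1\{|\gamma_\ell|\le b\}\big]\le9b,\qquad\mathbb E\big[j_\ell\mathbf 1\{|\gamma_\ell|\le b\}\big]\le2e^b.$$

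*Proof.* Let $\pi_\gamma$ be the probability of drawing the value $\gamma$. Given $\gamma$, each anchor is accepted with probability $e^{-\gamma}\pi_\gamma$, so $j_\ell$ has mean $e^\gamma/\pi_\gamma$. The accepted anchor has the law of $Y'$ conditioned on $\gamma$. Averaging over $\gamma$ proves the first claim.

Since $f_\ell>e^{\gamma-1}$, each value of $\gamma$ contributes at most $e$ to the first expectation, and at most $e^\gamma$ to the second. Summing over $|\gamma|\le b$ gives both bounds. ∎

In particular, $\xi_1,\dots,\xi_K$ are independent, and

$$\bar Y^i_\ell:=\frac1{s_\ell}\sum_{u\le\ell}h_uY_u\sim\mathcal N(x_i,\mathbf I/s_\ell).\tag{6}$$

Points in the same node of depth $\ell$ have the same value of $\bar Y_\ell$.

**Lemma A.2.** *If $i$ is uniform among the points of the tree and independent of its randomness, then $\mathbb E\bar V_i\le V_0-1$.*

*Proof.* Let $X=x_i$. Let $\mathcal I(s)$ be the mutual information between $X$ and $X+G/\sqrt s$. Let $M(s)$ be the minimum mean squared error of estimating $X$ from this observation. Then $M$ is nonincreasing and $\mathcal I'=M/2$ (Guo et al., 2005).

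The entropy power inequality says that $e^{2h(\cdot)/d}$ is superadditive over independent summands, where $h$ is differential entropy (Cover and Thomas, 2006). Apply it to $X+G$ and an independent $\mathcal N(0,(1/s-1)\mathbf I)$ vector. With $P(s)=e^{2\mathcal I(s)/d}$, it gives

$$P(s)\ge1-s+sP(1),\qquad0<s\le1.$$

Since $\mathcal I(1)\le\log N$, we have $P(1)\le A$. Hence

$$\int_s^1M=d\log\frac{P(1)}{P(s)}\le d\log\frac A{1+(A-1)s}=d\int_s^1u,\qquad u(s):=\frac{A-1}{1+(A-1)s}.$$

The function $(1-\kappa)^2$ is nonnegative and nondecreasing, so it is a positive mixture of indicators of intervals $[s,1]$. Using also $\kappa=u/(1+u)$, we get

$$\int_0^1\big[(1-\kappa)^2M+\kappa^2d\big]\le d\int_0^1\big[(1-\kappa)^2u+\kappa^2\big]=d\int_0^1\kappa=2\log Q.\tag{7}$$

The centroid $\bar x_\ell$ is the conditional mean of $X$ given all the randomness of the tree and the node of $X$ at depth $\ell$. This information determines $\bar Y_\ell$. By (6), $\mathbb E\|X-\bar x_\ell\|^2\le M(s_\ell)$.

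The first term of (4) is at most one, by the choice of $s_1$. For $\ell\ge2$ we have $h_\ell\le(1+\varepsilon)h_{\ell-1}$. By convexity in $\kappa_\ell$ and monotonicity of $M$, the expectation of term $\ell$ is at most

$$(1+\varepsilon)\int_{s_{\ell-2}}^{s_{\ell-1}}\big[(1-\kappa)^2M+\kappa^2d\big].$$

Summing and applying (7) proves the lemma. ∎

**Lemma A.3.** *Fix a point $x_i$ of the tree, and let $z=x_i+tG$ with $G$ independent of the tree. Except with probability $8Ke^{-\lambda}$, the following both hold: the point is not lost, and if $\bar V_i\le V_0$, every node on its path has weight at least $e^{-\tau}$.*

*Proof.* **Node diameters.** By (6) and a union bound, except with probability $KN^2e^{-a^2/2}=Ke^{-\lambda}$,

$$\langle\bar Y^u_\ell-x_u,\ x_{u'}-x_u\rangle\le a\|x_{u'}-x_u\|/\sqrt{s_\ell}$$

for all points $u,u'$ of the tree and all $\ell\ge1$. If $u$ and $u'$ share a node of depth $\ell$, adding their two inequalities gives $\|x_u-x_{u'}\|\le2a/\sqrt{s_\ell}$. Since $h_{\ell+1}=\varepsilon s_\ell$, and by the choice of $s_1$ at the root, we obtain $h_\ell\|x_i-\bar x_{\ell-1}\|^2\le H$ for every $\ell$.

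**Child numbers.** We have

$$\log f_\ell=\tfrac12h_\ell\|x_i-\bar x_{\ell-1}\|^2+\sqrt{h_\ell}\,\langle x_i-\bar x_{\ell-1},\xi_\ell\rangle .$$

Given a past in which $h_\ell\|x_i-\bar x_{\ell-1}\|^2\le H$, its absolute value is at most $H/2+\sqrt{2H\lambda}\le b$, except with probability $2e^{-\lambda}$. By Lemma A.1, the event $\{j_\ell>J,\ |\gamma_\ell|\le b\}$ has probability at most $2e^{-\lambda}$. So outside probability $5Ke^{-\lambda}$, every $|\gamma_\ell|\le b$ and the point is not lost.

Lemma A.1 also shows that $\prod_{u\le\ell}j_u\mathbf 1\{|\gamma_u|\le b\}/(9bf_u)$ is a supermartingale. Outside a further probability $e^{-\lambda}$,

$$\sum_{u\le\ell}\log(j_u/f_u)\le\lambda+K\log(9b)=O(\Delta)\quad\text{for all }\ell.\tag{8}$$

**Weights.** Put $e_\ell=(1-\kappa_\ell)(x_i-\bar x_{\ell-1})-\kappa_\ell tG$ and $V=\sum_\ell h_\ell\|e_\ell\|^2$. By (5), the node of depth $\ell$ on the path satisfies

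$$-\log W=\sum_{u\le\ell}\log\frac{j_u}{f_u}+\frac12\sum_{u\le\ell}h_u\|e_u\|^2+\sum_{u\le\ell}\sqrt{h_u}\,\langle e_u,\xi_u\rangle.\tag{9}$$

Given the tree, $\mathbb E_GV\le(1+\varepsilon)\bar V_i$, and $\sqrt V$ is $\sqrt2$-Lipschitz in $G$. So, except with probability $e^{-\lambda}$, the condition $\bar V_i\le V_0$ implies

$$V\le\big(\sqrt{(1+\varepsilon)V_0}+2\sqrt\lambda\big)^2=2\log Q+O(\Delta).$$

Given $G$ instead, $e_u$ is determined before $\xi_u$ is drawn. Apply Ville's inequality to the exponential martingale with parameter $\theta=\sqrt{\lambda/L}$. Except with probability $e^{-\lambda}$, the last sum in (9) is at most $\theta V/2+\lambda/\theta$ for all $\ell$. This is $O(\Delta)$ under the bound on $V$.

Together with (8), we obtain $-\log W\le\log Q+O(\Delta)\le\tau$. ∎

**Lemma A.4.** *In the setting of Lemma A.3, let $S$ be the set of all points in the bucket of $x_i$. Except with probability $3e^{-\lambda}$, we have $|S|\,p(i|z)\le e^{-\lambda}B$.*

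*Proof.* Draw one further standard Gaussian $\xi_0$. For each point $u$ of the tree put $Z^u=\bar Y^u_K+\sqrt{t^2-1}\,\xi_0$. Then $Z^u\sim\mathcal N(x_u,t^2\mathbf I)$, and $Z^u=Z^i$ for $u\in S$. Hence

$$\mathbb E\big[|S|\,p(i|Z^i)\big]\le\sum_u\mathbb E\,p(i|Z^u)\le(2\pi t^2)^{-d/2}\int p(i|y)\sum_{u=1}^N\phi_u(y)\,dy=1.$$

So $|S|\,p(i|Z^i)\le e^\lambda$, except with probability $e^{-\lambda}$.

It remains to compare $z$ with $Z^i=x_i+tG'$, where $G'$ is a standard Gaussian independent of $G$. With $v_u=(x_u-x_i)/t$, define

$$F(y)=-\log p(i|x_i+ty)=\log\sum_{u=1}^Ne^{\langle y,v_u\rangle-\|v_u\|^2/2}.$$

Let $\tilde F$ keep only the terms with $\|v_u\|\le3a$. Then $0\le\tilde F\le F$, and $\tilde F$ is $3a$-Lipschitz.

Except with probability $e^{-\lambda}$, we have $\langle G',v_u\rangle\le a\|v_u\|$ for all $u$. Each omitted term is then at most $e^{-3a^2/2}\le1/N$, so $F(G')\le\tilde F(G')+\log2$. By Gaussian concentration, $\tilde F(G')-\tilde F(G)\le6a\sqrt\lambda$, except with probability $e^{-\lambda}$. Therefore $p(i|z)\le2e^{6a\sqrt\lambda}p(i|Z^i)$, and the definition of $B$ gives the claim. ∎

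### A.3 Proof of Theorem 4.2

The function $\log(2-e^{-y})$ vanishes at zero with slope one, and its second derivative is at least $-2$ on $[0,\infty)$. Thus $\log Q\ge L-2L^2/d$. If $d>L^2$, then $Q\ge N/e^2$ and a full scan proves the theorem. Assume $d\le L^2$.

**Resources.** Each round creates at most $N(K+1)$ nodes and takes $O(dN(KJ+L))$ time. Since $K$, $R$ and $1/\varepsilon$ are polylogarithmic, the memory and construction bounds follow.

Fix $z$. The density ratio in (5) has conditional mean one. The children of $v$ therefore have expected total weight at most $(1+\log J)W_v(z)$. Every open node has weight at least $e^{-\tau}$, so the expected number of open nodes is at most

$$R(K+1)(1+\log J)^Ke^\tau=Qe^{O(\Delta)}.$$

Each costs $O(d(J+nB))$, and locating the cubes costs $O(RdL)$. Since $e^{O(\Delta)}\le\Gamma$ for large $C_*$, the query bound follows.

**One repetition.** Let $I$ minimize $E_i/\phi_i(z)$ over the entire dataset. Given $z$, it has law $p(\cdot|z)$. So $I$ is uniform, $z=x_I+tG$ with $G$ an independent standard Gaussian, and $(I,G)$ is independent of the index. Consider four exceptional events.

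1. *$\|G\|>r$.* This has probability at most $e^{-\lambda}$.
2. *$I$ is still active after the last round.* In each round, an active point enters a tree with probability at least $1/2$. By Lemma A.2 and Markov's inequality, an expected fraction at least $1/V_0$ of each tree has $\bar V_i\le V_0$. These points are lost or stored. The probability is thus at most $(1-1/(2V_0))^R\le e^{-\lambda}$.
3. *The conclusion of Lemma A.3 or A.4 fails in some tree containing $I$.* Conditioning on the earlier rounds and the current grid bounds this probability by $R(8K+3)e^{-\lambda}$.
4. *None of the above occurs, but $E_I$ is not among the $B$ smallest in its bucket.* Given $I$, $z$ and the index, $E_I$ has mean $p(I|z)$. Given also $E_I$, every other $E_u$ is a standard exponential shifted upwards, so it falls below $E_I$ with probability at most $E_I$. The expected number of smaller variables in the bucket is therefore at most $|S|\,p(I|z)\le e^{-\lambda}B$. By Markov's inequality, the event has probability at most $e^{-\lambda}$.

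Outside these events, $x_I$ is stored and $\|z-x_I\|\le tr\le2r$, so $z$ lies in its cube. Its bucket is opened and $E_I$ is generated. Hence $\hat X=x_I$.

Each of $R,K,r,d$ is bounded by a fixed polynomial in $L$ and $\lambda$. For large $C_0$, the total exceptional probability therefore satisfies $\sqrt{p_{\rm fail}}\le\delta^2/(81dr^2)$.

**Error.** We always have $\|\hat X-x_I\|\le t(r+\|G\|)$, and $\mathbb E(r+\|G\|)^4\le81r^4$. By Cauchy–Schwarz,

$$\mathbb E\|\hat X-x_I\|^2\le9r^2t^2\sqrt{p_{\rm fail}}\le\frac{\delta^2t^2}{9d}.$$

The average of the $n$ global minimizers is a copy of $\hat\mu_{\rm MC}$. By convexity, $\mathbb E\|\hat\mu_{\rm tree}-\hat\mu_{\rm MC}\|^2\le\delta^2t^2/(9d)$. Moreover $\mathbb E\|\hat\mu_{\rm MC}-\mu\|^2\le\mathbb E\|x_I-z\|^2=dt^2$. Expanding the square gives

$$\mathbb E\|\hat\mu_{\rm tree}-\mu\|^2\le\mathbb E\|\hat\mu_{\rm MC}-\mu\|^2+\tfrac23\delta t^2+\tfrac19\delta^2t^2,$$

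which proves the theorem. ∎

### A.4 Proof of Theorem 4.3

Decreasing $\eta$ strengthens the claim, so assume $Q\ge N^\eta$ for large $d$. Put

$$\omega=\frac{\eta\log A}{16},\qquad\sigma^2=A-1+\omega,\qquad\theta=QN^{-1-\eta/2},\qquad\beta=N^{-2\zeta},$$

where $\zeta<\eta/4$ is small in terms of $A$ and $\omega$. Let $v(u)=u^{d/2}v(1)$ be the volume of a ball of radius $\sqrt{ud}$. Let $X$ be uniform on the centred ball $\mathbb B$ of radius $\sigma\sqrt d$. We draw the dataset as $N$ independent copies of $X$.

Let $\nu$ be the density of $X+G$, and define

$$\mathcal T=\{z:\nu(z)\ge e^{-\omega d}/v(A+2\omega)\},\qquad f_U(x)=\Pr(x+G\in U\cap\mathcal T).$$

Then $\Pr(X+G\notin\mathcal T)\le e^{-\omega d}+\Pr(\|X+G\|^2>(A+2\omega)d)=o(1)$.

**Step 1: a rarely opened region serves few sources.** We claim that

$$\mathbb Ef_U(X)\le4\theta\quad\Longrightarrow\quad\Pr(f_U(X)\ge\beta/2)\le1/N.\tag{10}$$

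Suppose the conclusion fails. Then $f_U\ge\beta/2$ on some set $S$ of volume $v(\sigma^2/A)$. Write $\operatorname{vol}(U\cap\mathcal T)=v(u)$.

By the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), the integral $\int_S\int_{U\cap\mathcal T}e^{-\|z-x\|^2/2}\,dz\,dx$ does not decrease when both sets are replaced by centred balls of the same volumes. So for $X^*$ uniform on the centred ball of volume $v(\sigma^2/A)$,

$$\Pr(\|X^*+G\|^2\le ud)\ge\beta/2.$$

The variable $\|X^*+G\|^2/d$ concentrates around $2-1/A+\omega/A$, with tails exponentially small in $d$. For small $\zeta$ this forces $u\ge2-1/A$. Therefore

$$\mathbb Ef_U(X)\ge e^{-\omega d}\left(\frac{2-1/A}{A+2\omega}\right)^{d/2}\ge\frac{Qe^{-2\omega d}}{2N}>4\theta,$$

which proves (10).

**Step 2: uniformity over regions.** For $x\in\mathbb B$, the density of $\mathcal N(x,\mathbf I)$ is at most $2^{d/2}e^{\sigma^2d/2}$ times that of $\mathcal N(0,2\mathbf I)$. Under any probability measure, a family of VC dimension $V$ has an $\epsilon$-cover in symmetric difference of size at most $e(V+1)(2e/\epsilon)^V$ (Haussler, 1995). So there is a fixed family $\mathcal U'$ of size $e^{O(dN^\zeta)}$ such that each $f_U$ is within $1/N$ of some $f_{U'}$, $U'\in\mathcal U'$, uniformly on $\mathbb B$.

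Each $U'\in\mathcal U'$ falls into one of two cases.

- If $\mathbb Ef_{U'}(X)>4\theta$, the Chernoff bound gives $\frac1N\sum_if_{U'}(x_i)>2\theta$, except with probability $e^{-N\theta/2}$. Here $N\theta\ge N^{\eta/2}$.
- Otherwise, by (10), at most $N^{2\zeta}$ data points have $f_{U'}(x_i)\ge\beta/2$, except with probability $1/\lceil N^{2\zeta}\rceil!$.

Both bounds survive a union bound over $\mathcal U'$. If $p_1(U)\le\theta$, its representative has empirical average at most $\theta+1/N\le2\theta$, so it falls into the second case. Hence, with probability $1-o(1)$, every $U\in\mathcal U$ satisfies

$$p_1(U)\le\theta\quad\Longrightarrow\quad\#\{i:f_U(x_i)\ge\beta\}\le N^{2\zeta}.\tag{11}$$

**Step 3: the source is rarely read.** Suppose (11) holds, and fix a tree of expected cost $T$. Cut each root-to-leaf path at its first node that is a leaf or has $p_1(U_v)\le\theta$. The parent of a cut node is opened with probability above $\theta$, so there are at most $1+T/\theta$ cut nodes.

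Consider $N\Pr(x_I\text{ is read},\ z\in\mathcal T)$. A cut leaf contributes at most one. By (11), a cut internal node with $m$ leaves below it contributes at most $\beta m+N^{2\zeta}$. Thus

$$\Pr(x_I\text{ is read},\ z\in\mathcal T)\le N^{-\zeta}+(1+T/\theta)N^{2\zeta-1}.$$

This bound is affine in $T$, so it extends to random trees. For $T\le QN^{-\eta}$ we have $T/\theta\le N^{1-\eta/2}$, and the bound is $o(1)$.

**Step 4: the source is needed.** Let $\alpha=\sqrt{1-1/(A+\omega/2)}$. For a unit vector $e$, the cap $\{x\in\mathbb B:\langle x,e\rangle\ge\alpha\sigma\sqrt d\}$ lies in a ball of radius $\sigma\sqrt{(1-\alpha^2)d}$. So if $e$ depends only on $(x_I,G)$, then

$$\max_{j\ne I}\langle x_j,e\rangle<\alpha\sigma\sqrt d,\tag{12}$$

except with probability $N(1-\alpha^2)^{d/2}=e^{-\Omega(d)}$.

First take $e=z/\|z\|$. The ratio $\langle x_I,e\rangle/(\sigma\sqrt d)$ concentrates exponentially around $\sqrt{1-1/(A+\omega)}>\alpha$. The source can therefore be identified from $z$ and the dataset with error probability $e^{-\Omega(d)}$. Since the posterior mean minimizes squared error,

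$$\mathbb E\|x_I-\mu\|^2\le4\sigma^2de^{-\Omega(d)}=o(1).\tag{13}$$

Next take $e=x_I/\|x_I\|$. With probability $1-o(1)$, inequality (12) holds and

$$\|x_I\|=(\sigma-o(1))\sqrt d,\qquad\|G\|=(1+o(1))\sqrt d,\qquad\langle G,e\rangle=o(\sqrt d).$$

If the source is not read, then $\hat\mu=(1-s)z+sy$ for some $s\in[0,1]$ and some $y$ in the convex hull of the other points. Projecting onto $e$, and separately using the triangle inequality, gives

$$\frac{\|\hat\mu-x_I\|}{\sqrt d}\ge\max\{s(1-\alpha)\sigma,\ 1-s-2s\sigma\}-o(1).$$

The maximum is bounded below by a positive constant on $[0,1]$.

Finally, by Markov's inequality we can fix a dataset that satisfies (11), has $\mathbb E\|x_I-\mu\|^2=o(1)$, and for which $z\in\mathcal T$ and the events just listed have probability $1-o(1)$. None of these conditions involves the tree. The second condition is the first assertion of the theorem. By Step 3, every admissible tree has $\mathbb E\|\hat\mu-x_I\|^2=\Omega(d)$ on this dataset. The triangle inequality then gives $\mathbb E\|\hat\mu-\mu\|^2\ge cd$. ∎
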